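# Dimension-Free Rates for Posterior Expectations from Well-Specified Gaussian-Process Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Gaussian-process (GP) surrogates of an expensive log-likelihood usually control the whole posterior density, and they deteriorate with the dimension. We show that posterior expectations and the log-evidence can be recovered long before the surrogate is accurate. We assume that the log-likelihood is drawn from the GP prior used by the algorithm, and we study the design that places each noisy evaluation at a draw from the expected posterior (EP). Suppose that some Markov chain, started from an exact posterior draw, forgets its starting point within $n$ evaluations, up to a prior-averaged error $\delta$. After $T$ evaluations, each bounded expectation and the log-evidence are then estimated with mean squared error of order $n/T+\delta$, up to logarithms and powers of the prior and noise variances. Dimension and smoothness do not otherwise enter, and the chain is never run. A budget of order $n/\log n$ can be necessary. Without any mixing condition, quasi-polynomially many evaluations give fixed accuracy on the $d$-cube for all isotropic Gaussian scale-mixture kernels, provided the prior variance and the oscillation of the prior mean are $O(d)$. For a Matérn-$\nu$ prior of this kind with $\nu>1$, every design needs $\exp(cd^{1/\nu})$ evaluations to bring the expected total-variation error below $0.9$.

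## 1 Introduction

When a log-likelihood $f$ is expensive, one can evaluate it at a few points, fit a Gaussian process (GP), and carry out inference with the fitted model. Averaging the posteriors induced by the GP sample paths gives the *expected posterior* (EP; Reiser et al., 2025; Roberts et al., 2026a). The SALE method of Li (2026) also uses the EP to select evaluations, and comes with bounds on the expected total-variation (TV) error. With noisy evaluations and a Matérn-$\nu$ kernel in dimension $d$, their polynomial order is $T^{-\nu/(2\nu+d)}$.

Such bounds say little once $d$ is large. Markov chain Monte Carlo (MCMC), on the other hand, often has polynomial cost in $d$. This suggests that surrogates are only useful in low dimension.

The two methods, however, are being held to different standards. A small TV error requires an accurate density throughout the posterior bulk. MCMC is only asked for means, marginal probabilities and similar summaries, and these are what most analyses report. We ask whether a surrogate can get such summaries right while its density is still wrong.

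The obstacle is that the summaries are strongly nonlinear in $f$. When the unresolved part of $f$ has large variance, the true posterior can be almost singular with respect to the EP. Evaluations guided by the EP then miss the region that carries the posterior mass, and importance-weighting arguments lose a factor exponential in that variance. We show that under a Gaussian prior the loss is only polynomial, provided some Markov chain mixes rapidly once it is in equilibrium.

### 1.1 Contributions

All upper bounds below are on Bayes risks under a correctly specified GP prior.

1. We prove that stationary mixing within $n$ evaluations, up to error $\delta$, gives mean squared error of order $n/T+\delta$ for bounded expectations and the log-evidence (Theorem 4). The design samples from the EP and has positive observation noise. The remaining factors are logarithms and powers of the prior and noise variances. A slower dimension-free rate holds for SALE's ideal uncertainty-reduction (UR) rule, with or without noise.

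2. We show that, under a Gaussian prior, a chain that mixes from equilibrium yields a sampler that needs no initial posterior draw (Proposition 6). Its cost and error grow by roughly the prior standard deviation.

3. With no mixing condition, we obtain a quasi-polynomial budget for isotropic scale-mixture kernels on the cube, when the variance and the oscillation of the mean are $O(d)$ (Theorem 11).

4. We prove a TV lower bound for all adaptive designs in the same setting (Theorem 12). One Matérn prior has polynomial cost for expectations and stretched-exponential cost for TV (Corollary 13).

Section 2 fixes the model and Section 3 discusses earlier work. Section 4 states the theory, Section 5 gives examples, and Section 6 lists the limitations. The proofs are collected in Appendix A.

## 2 Problem Setup and Theoretical Framework

Let $\Omega$ be a compact metric space with a prior probability measure $\lambda$. Write $\xi(\phi)=\int\phi\,d\xi$. For $g\in C(\Omega)$, put
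$$\mathcal Z(g)=\lambda(e^g),\qquad \pi_g(d\theta)=e^{g(\theta)}\lambda(d\theta)/\mathcal Z(g).$$
The target posterior is $\pi_f$, and the evidence is $\mathcal Z(f)$.

### 2.1 Standing GP Assumption

**Assumption 1.** The function $f\sim\mathcal{GP}(\mu_0,\kappa)$ has continuous paths, and $\kappa(\theta,\theta)\le B$ for some $B\ge1$. The observations are $y_t=f(\theta_t)+\varepsilon_t$, with independent $\mathcal N(0,\varsigma^2)$ errors and $\varsigma^2\ge0$. The quantities $\mu_0,\kappa,\varsigma^2$ are known. Each $\theta_{t+1}$ depends only on the history $\mathcal H_t$ of the first $t$ evaluations and on fresh randomness.

Given $\mathcal H_t$, the law $\mathbb P_t$ of $f$ is a GP with mean $\mu_t$, covariance $\kappa_t$ and variance $\sigma_t^2$. We write $\mathbb E_t$ for the conditional expectation. The EP is $\bar\pi_t=\mathbb E_t\pi_f$. Set
$$s^2=B+\varsigma^2,\qquad \Lambda_T=1+\log(1+TB/\varsigma^2)\quad(\varsigma>0).$$

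### 2.2 Design Rules and Risk

Li (2026) scores a candidate point by
$$\Delta_t(\theta)=\int\frac{\kappa_t(u,\theta)^2}{\sigma_t^2(\theta)+\varsigma^2}\,\bar\pi_t(du),$$
with $0/0=0$. The ideal UR rule maximises this score.

**Definition 2.** *EP sampling* draws $\theta_{t+1}\sim\bar\pi_t$. For $q\in(0,1]$, a design is *$q$-calibrating* if $\mathbb E_t\Delta_t(\theta_{t+1})\ge q\,\bar\pi_t(\Delta_t)$ for all $t$.

EP sampling and the ideal UR rule are both $1$-calibrating. A design that uses either with conditional probability at least $q$, and otherwise takes arbitrary optimisation steps, is $q$-calibrating.

We measure error by
$$\mathcal R_T=\max\Big\{\sup_{|\phi|\le1}\mathbb E\big[\{\bar\pi_T(\phi)-\pi_f(\phi)\}^2\big],\ \ \mathbb E\big[\{\mathbb E_T\log\mathcal Z(f)-\log\mathcal Z(f)\}^2\big]\Big\}.$$
The supremum is over fixed measurable functions and stands outside the expectation. This is what distinguishes $\mathcal R_T$ from a TV risk. On a unit cube, for example, each coordinate marginal of $\bar\pi_T$ has expected Wasserstein-1 error at most $\mathcal R_T^{1/2}$. The risk is non-increasing in $T$.

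### 2.3 Query Procedures and Mixing

An *$N$-query procedure* is a measurable algorithm, with an independent random seed, that selects at most $N$ points in sequence and sees the exact function value at each. It may depend on the prior, and its computation is unrestricted. Its *transcript* consists of the seed, the points and the values. A noisy design is a special case, with the noise included in the seed.

**Definition 3.** Let $N,n\ge1$.

(a) An *$(N,\eta)$-sampler* is an $N$-query procedure that returns one of its query points, $X$, with $\mathbb E\,\mathrm{TV}\{\mathrm{Law}(X\mid f),\pi_f\}\le\eta$.

(b) The model is *$(n,\delta)$-mixing* if there is an $n$-query procedure whose output law $M_g(\theta,\cdot)$, when run on $g$ with input $\theta$, satisfies
$$\mathbb E\int\mathrm{TV}\{M_f(\theta,\cdot),\pi_f\}\,\pi_f(d\theta)\le\delta.\tag{1}$$

If $M_f$ consists of $n-1$ Metropolis–Hastings steps, the left side of (1) is the prior average of the $\beta$-mixing coefficient of the stationary chain. Condition (1) does not assume a short burn-in, and it allows deep traps of negligible posterior mass.

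## 3 Related Work

### 3.1 Guarantees for Surrogate Posteriors

Stuart and Teckentrup (2018), Helin et al. (2024) and Kim and Sanz-Alonso (2025) derive Hellinger bounds from the approximation error of the surrogate. Oliveira et al. (2021) and Pedramfar and Ravanbakhsh (2026) bound Kullback–Leibler (KL) regret through confidence widths. Qing et al. (2026) bound a posterior-weighted prediction error by the information gain, with a prefactor exponential in the amplitude. Li (2026) controls TV through $\bar\pi_t(\sigma_t^2)$. In each case the guarantee is informative only once the surrogate is accurate where the posterior has mass.

### 3.2 Quadrature and MCMC-Guided Surrogates

For a *linear* functional of a GP under a known measure, dimension-free Monte Carlo rates are classical (Bach et al., 2012; Briol et al., 2019). For warped GPs, Kanagawa and Hennig (2019) obtain rates that again rest on uniform approximation. Conrad et al. (2016) and Järvenpää and Corander (2024) refine a surrogate along a particular Markov chain.

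### 3.3 Position of This Work

Drawing design points from the current approximate posterior is an established practice (Roberts et al., 2026b). Our contribution is the analysis. We know of no earlier bound that ties the accuracy of the EP to a mixing time, or that separates expectations from TV in the manner of Corollary 13.

Several ingredients are borrowed.

- Lemma 15 extends an integration-by-parts computation of Li (2026) from two independent paths to paths coupled through an adaptive procedure.
- Exchanging the queried part of a random input is the device of O'Donnell et al. (2005). We implement it with Matheron's update (Wilson et al., 2021).
- Deforming a solved random instance into the given one follows Beltrán and Pardo (2011), who used it for polynomial systems.
- Bounding fluctuations by two-replica covariances is standard for spin glasses (Chatterjee, 2014).
- The determinant identity is from Srinivas et al. (2012), and the final recursion is the usual one for conditional-gradient methods.

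## 4 Methods and Theory

Assumption 1 holds throughout this section.

### 4.1 From Stationary Mixing to Posterior Expectations

**Theorem 4.** *Suppose that the model is $(n,\delta)$-mixing with $0<\delta\le1/e$. Let $J=\lceil8\sqrt{B\log(1/\delta)}\,\rceil$ and $T\ge1$.*

*(i) If $\varsigma>0$, EP sampling satisfies*
$$\mathcal R_T\le256\,BJ\Big(\frac{n\,s^2\Lambda_T}{T}+\delta\Big).$$

*(ii) For any $\varsigma\ge0$, every $q$-calibrating design satisfies*
$$\mathcal R_T\le64\,B\Big\{\Big(\frac{nJBs^2}{qT}\Big)^{1/2}+J\delta\Big\}.$$

**Remark 5.** If the coefficient in (1) decays like $\exp(-n/t_{\rm mix})$, taking $\delta=1/T$ gives mean squared error $t_{\rm mix}/T$, up to logarithms and the factor $B^{3/2}s^2$. The chain serves only as a witness. It sees exact values and is handed a posterior draw, whereas the design has neither and does not know which chain mixes. With exact evaluations, part (i) can be used after adding artificial noise.

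The theorem combines two results. The first removes the stationary start.

**Proposition 6.** *Under the hypothesis of Theorem 4, there is an $(nJ+1,\,4J\delta)$-sampler.*

The sampler draws an independent path from the GP prior and samples its posterior, which costs no evaluations of $f$. It then rotates that path into $f$ in $J$ steps and lets the chain follow. Every intermediate path has the prior law, so (1) applies at each step.

The second result transfers the existence of a sampler to the EP.

**Proposition 7.** *Suppose that an $(N,\eta)$-sampler exists.*

*(i) If $\varsigma>0$, EP sampling satisfies $\mathcal R_T\le64B(Ns^2\Lambda_T/T+\eta)$.*

*(ii) Every $q$-calibrating design satisfies $\mathcal R_T\le16B[\{NBs^2/(qT)\}^{1/2}+\eta]$.*

Known TV bounds use the variance $\kappa_T(\theta,\theta)$ at one posterior draw. The risk $\mathcal R_T$ is instead controlled by the covariance $\kappa_T(\theta,\theta')$ between two draws from $\pi_f$. The design makes this covariance small for two draws from $\bar\pi_T$, and the sampler lets us pass from one pair to the other. It produces $\theta'$ from $N$ evaluations. We show that, after enough EP-guided steps, those evaluations have almost no effect on the law of $\theta$.

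### 4.2 Consequences for Standard Samplers

**Corollary 8.** *Let $\varsigma>0$ and $T\ge2$. EP sampling satisfies the following bounds, with an absolute constant $C$.*

*(a) With no further assumption,*
$$\mathcal R_T\le s^2\Lambda_T\exp\{C(B+\sqrt{B\log T})\}/T.$$

*(b) If a Metropolis–Hastings chain with a fixed proposal has absolute spectral gap at least $1/t_{\rm rel}$ with prior probability at least $1-\delta$, then*
$$\mathcal R_T\le CB\{t_{\rm rel}(B+\log T)s^2\Lambda_T/T+\delta\}.$$

*(c) If $\lambda$ is uniform on a unit cube in $\mathbb R^d$, and $f$ is concave and $D$-Lipschitz with probability at least $1-\delta$, then*
$$\mathcal R_T\le CB\{(d+D+\log T)^Cs^2\Lambda_T/T+\delta\}.$$

For fixed $B$ and $\varsigma$, part (a) gives the rate $T^{-1+o(1)}$ uniformly over kernels and dimensions. Its constant is exponential in $B$, as for importance sampling. Parts (b) and (c) replace that constant by a polynomial.

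**Remark 9.** An $(N,\eta)$-sampler can also supply approximate EP draws. Run it on a path from $\mathbb P_t$, simulated only at the points it requests. By convexity, the resulting law is within $\eta$ of $\bar\pi_t$ in expected TV along the exact design. The two designs can therefore be coupled to agree with probability at least $1-T\eta$, and the risk for any $|\phi|\le1$ rises by at most $4T\eta$.

### 4.3 Isotropic Kernels without a Mixing Condition

**Assumption 10.** The measure $\lambda$ is uniform on $\Omega=[-\frac12,\frac12]^d$, with $d\ge2$. For a probability measure $\rho$ on $[0,\infty)$,
$$\kappa(\theta,\theta')=B\int\exp(-u\|\theta-\theta'\|^2/d)\,\rho(du).$$
For some $b>0$, both $B$ and $\max\mu_0-\min\mu_0$ are at most $bd$. We put $r=e^{-18b-5}$.

This covers isotropic squared-exponential, Matérn and rational-quadratic kernels with any length-scale.

**Theorem 11.** *Under Assumption 10 with $\varsigma>0$, EP sampling satisfies, for every $L\in[1,d]$,*
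$$\mathcal R_T\le4s^2\Lambda_T\,d^{\,9L/r}/T+16Be^{-L}.$$

For fixed $b$ and $\varsigma$, a budget of $d^{O(\log(d/\epsilon))}$ thus gives $\mathcal R_T\le\epsilon^2$ whenever $32Be^{-d}\le\epsilon^2\le1$. The posterior may be arbitrarily multimodal.

### 4.4 A Lower Bound for Total Variation

**Theorem 12.** *There is an absolute constant $c>0$ with the following property. Let Assumption 10 hold, and suppose that $B\rho([L,\infty))\ge32$ for some $L\in[1,d]$. If $1\le T\le ce^{rL}$, every probability measure $\widehat\pi$ returned by a $T$-query procedure satisfies*
$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_f)\ge0.9.$$

A short-range component of constant variance is therefore enough to put TV approximation out of reach, for every design and every estimator.

## 5 Examples

### 5.1 A Matérn Prior in High Dimension

We use the length-scale $\sqrt d/4$, at which Li (2026) centres the hyperprior for a squared-exponential kernel.

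**Corollary 13.** *Fix $\nu>1$, $a\ge0$, $\varsigma>0$ and $\epsilon\in(0,1)$. Let $\lambda$ be uniform on $[-\frac12,\frac12]^d$, let $\mu_0(\theta)=-a\|\theta\|^2$, and let $\kappa$ be the Matérn-$\nu$ kernel with variance $d$ and length-scale $\sqrt d/4$. There are $c,C>0$, independent of $d$, such that the following hold for all large $d$.*

*(i) Every design needs at least $\exp(cd^{1/\nu})$ evaluations to reach expected TV error below $0.9$.*

*(ii) EP sampling has $\mathcal R_T\le\epsilon^2$ for $T\ge d^{C\log d}$.*

*(iii) If $\nu>3$ and $a$ exceeds a constant depending only on $\nu$, then $T\ge d^C$ suffices in (ii).*

### 5.2 Limits of the Main Theorem

The next result shows that the dependence on $n$, the use of the EP, and the Gaussian assumption all matter.

**Proposition 14.**

*(i) For each $n\ge4$ there is an $(n,0)$-mixing GP model with $B=8\log n$ in which every design has $\mathcal R_T\ge1/16$ for $T\le n/(256\log n)$.*

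*(ii) There are GP models on $K+1$ points, with $B=1$, in which the plug-in posterior $\pi_{\mu_T}$ has error bounded away from zero for a fixed event, under every design with $T=o(K)$ as $K\to\infty$.*

*(iii) There are non-Gaussian priors on $K$ points, with variance at most $1$, that are $(1,2/K)$-mixing but have $\mathcal R_T\ge1-o(1)$ under every design with $T=o(K)$.*

In the models of part (ii), Corollary 8(a) applies to the EP uniformly in $K$.

## 6 Conclusion

Under a correct GP prior, estimating posterior expectations can be far cheaper than estimating the posterior density. EP sampling attains the Monte Carlo rate of any chain that mixes from equilibrium, up to logarithms and powers of the variances. For the isotropic priors of Assumption 10, it has quasi-polynomial cost whether or not a chain mixes.

The guarantees are prior averages with known hyperparameters, and we prove nothing under misspecification. The powers of $B$ are not claimed to be sharp, and they matter for highly concentrated posteriors. In particular, Theorem 4 does not say that the surrogate is cheaper than a well-initialised chain. The constants in Theorems 11 and 12 are poor, so the separation in Corollary 13 is asymptotic.

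## Appendix A. Proofs

### A.1 Notation and Standard Results

For a covariance kernel $k$ and a signed measure $\xi$, write $\|\xi\|_k^2=\iint k\,d\xi\,d\xi$. We write $\tilde k\preceq k$ when $k-\tilde k$ is positive semidefinite. The GP update satisfies
$$\|\xi\|_{\kappa_t}^2=\min_{c\in\mathbb R^t}\Big\{\Big\|\xi-\sum_ic_i\delta_{\theta_i}\Big\|_\kappa^2+\varsigma^2\|c\|^2\Big\},\qquad
\|\xi\|_{\kappa_t}^2-\|\xi\|_{\kappa_{t+1}}^2=\frac{\xi\{\kappa_t(\cdot,\theta_{t+1})\}^2}{\sigma_t^2(\theta_{t+1})+\varsigma^2}.\tag{2}$$
In particular, it preserves the order $\preceq$.

For a finite list $S$ of points, let $A_Sh=k(\cdot,S)k(S,S)^+h(S)$, where $+$ denotes the pseudo-inverse. Let $k^S$ be the covariance after exact observation on $S$. The difference $k-k^S$ is positive semidefinite with rank at most $|S|$. Its diagonal, the variance explained by $S$, is denoted $e_S$.

Put $G=f-\mu_0$ and $\pi_\circ=\pi_{\mu_0}$. By Jensen's inequality,
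$$\frac{d\pi_f}{d\pi_\circ}(\theta)\le\exp\{G(\theta)-\pi_\circ(G)\}.\tag{3}$$
The exponent is a centred Gaussian variable with variance at most $4B$.

Let $F$ be a Lipschitz, Fréchet differentiable function on $C(\Omega)$. Under a GP with covariance $k$, the Gaussian Poincaré inequality states that $\operatorname{Var}F\le\mathbb E\|DF\|_k^2$ (Bogachev, 1998, Section 5.5). The derivatives of $\log\mathcal Z(g)$ and $\pi_g(\phi)$ are the measures $\pi_g$ and $\{\phi-\pi_g(\phi)\}\pi_g$. Applying the inequality under $\mathbb P_T$, and then the triangle inequality, gives
$$\mathcal R_T\le4\sup_{|\phi|\le1}W_T(\phi),\qquad W_t(\phi):=\mathbb E\|\phi\,\pi_f\|_{\kappa_t}^2.\tag{4}$$
By (2), $W_t(\phi)$ is non-increasing in $t$.

### A.2 Resampling and Explained Variance

**Lemma 15.** *Let $f$ and $g$ be independent continuous GPs with mean $\mu$ and covariance $k$, and let $\bar\pi=\mathbb E\pi_g$. Run an $N$-query procedure on $f$, with query list $S$ and transcript $\mathcal T$. Set $h=g+A_S(f-g)$. Then $(\mathcal T,h)$ has the same law as $(\mathcal T,f)$, and*
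$$\mathbb E\,\mathrm{KL}(\pi_g\|\pi_h)\le\mathbb E\,\bar\pi(e_S)\le\Big(N\iint k^2\,d\bar\pi\,d\bar\pi\Big)^{1/2}.$$

*Proof.* Each query is determined by the seed and the earlier answers. Sequential conditioning therefore shows that, given $\mathcal T$, the process $f$ is Gaussian with mean $\mu+A_S(f-\mu)$ and covariance $k^S$. The same holds for
$$h=\mu+A_S(f-\mu)+(I-A_S)(g-\mu),$$
because $g$ is independent of $\mathcal T$. This proves the first claim, and shows that $h$ and $g$ have the same law.

Next,
$$\mathrm{KL}(\pi_g\|\pi_h)=\pi_g\{A_S(g-\mu)\}-\pi_g\{A_S(f-\mu)\}+\log\mathcal Z(h)-\log\mathcal Z(g).$$
All terms are integrable, since $\mathbb E\|f\|_\infty<\infty$ and the two $A_S$ terms are conditional expectations. The last two terms cancel in expectation. The function $A_S(f-\mu)=\mathbb E(f\mid\mathcal T)-\mu$ has mean zero and is independent of $g$, so the second term has mean zero.

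For the first term, condition on $S$. Write $A_S(g-\mu)=\sum_iz_i\psi_i$, where the $z_i$ are independent standard normals, independent of $(I-A_S)(g-\mu)$, and $\sum_i\psi_i^2=e_S$. Integration by parts in $z_i$ gives
$$\mathbb E\{z_i\pi_g(\psi_i)\}=\mathbb E\operatorname{Var}_{\pi_g}(\psi_i)\le\bar\pi(\psi_i^2).$$
Summing over $i$ proves the first inequality.

Finally, $\bar\pi(e_S)$ is the trace of the integral operator with kernel $k-k^S$ on $L^2(\bar\pi)$. This operator has rank at most $N$ and is dominated by the operator with kernel $k$. Eigenvalue monotonicity and the Cauchy–Schwarz inequality give the second inequality. ∎

**Lemma 16.** *Let $\varsigma>0$. Let $\tilde\kappa\preceq\kappa$ be a covariance kernel such that $\kappa-\tilde\kappa$ has rank at most $N$. For any points $\theta_1,\dots,\theta_T$, let $\tilde\kappa_t$ be the update of $\tilde\kappa$ after noisy observation at the first $t$. Then*
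$$\sum_{t<T}(\kappa_t-\tilde\kappa_t)(\theta_{t+1},\theta_{t+1})\le Ns^2\Lambda_T.$$

*Proof.* Let $v_t=\kappa_t(\theta_{t+1},\theta_{t+1})+\varsigma^2$, and define $\tilde v_t$ in the same way. By (2), $0<\tilde v_t\le v_t\le s^2$, so $v_t-\tilde v_t\le s^2\log(v_t/\tilde v_t)$. If $K$ and $\tilde K$ are the two Gram matrices, then
$$\prod_{t<T}\frac{v_t}{\tilde v_t}=\frac{\det(\varsigma^2I+K)}{\det(\varsigma^2I+\tilde K)}\le(1+TB/\varsigma^2)^N.$$
The inequality holds because $K-\tilde K$ is positive semidefinite, with rank at most $N$ and norm at most $TB$. ∎

### A.3 Proof of Proposition 7

Fix $|\phi|\le1$ and write $W_t=W_t(\phi)$. For the analysis only, run the sampler on $f$ with a seed independent of everything else. Let $S$ be its query list and $X\in S$ its output. Let $e_{t,S}$ be the variance explained by $S$ under $\kappa_t$, and define
$$a_t=\mathbb E\,\bar\pi_t(e_{t,S}),\qquad \overline W_t=\mathbb E\|\phi\,\bar\pi_t\|_{\kappa_t}^2.$$

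**Lemma 17.** *Every design satisfies $W_t\le\overline W_t+3Ba_t+4B\eta$.*

*Proof.* Put $\psi(\theta)=\phi(\theta)\phi(X)\kappa_t(\theta,X)$, so that $|\psi|\le B$. Given $(f,\mathcal H_t)$, the law of $X$ is $\mathrm{Law}(X\mid f)$. Replacing this law by $\pi_f$ turns $\mathbb E\pi_f(\psi)$ into $W_t$, and $\mathbb E\bar\pi_t(\psi)$ into $\overline W_t$. Hence
$$W_t\le\mathbb E\pi_f(\psi)+2B\eta,\qquad \mathbb E\bar\pi_t(\psi)\le\overline W_t+2B\eta.\tag{5}$$

Apply Lemma 15 under $\mathbb P_t$ to obtain $g$ and $h$. Given $\mathcal H_t$, the function $\psi$ depends only on the transcript. Thus $\mathbb E\pi_f(\psi)=\mathbb E\pi_h(\psi)$ and $\mathbb E\bar\pi_t(\psi)=\mathbb E\pi_g(\psi)$.

Let $p_g,p_h$ be the densities of $\pi_g,\pi_h$, and put $H^2=\int(\sqrt{p_h}-\sqrt{p_g})^2d\lambda$. The identity
$$p_h-p_g=2\sqrt{p_g}\,(\sqrt{p_h}-\sqrt{p_g})+(\sqrt{p_h}-\sqrt{p_g})^2$$
gives
$$\pi_h(\psi)-\pi_g(\psi)\le2H\,\pi_g(\psi^2)^{1/2}+BH^2.\tag{6}$$
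Since $H^2\le\mathrm{KL}(\pi_g\|\pi_h)$, Lemma 15 gives $\mathbb EH^2\le a_t$.

Because $X\in S$, we have $\kappa_t^S(\theta,X)=0$. The Cauchy–Schwarz inequality for $\kappa_t-\kappa_t^S$ then gives $\kappa_t(\theta,X)^2\le Be_{t,S}(\theta)$. It follows that $\mathbb E\pi_g(\psi^2)=\mathbb E\bar\pi_t(\psi^2)\le Ba_t$. The right side of (6) therefore has mean at most $(2\sqrt B+B)a_t\le3Ba_t$. Combining this with (5) proves the lemma. ∎

*Proof of part (i).* Under EP sampling, $\theta_{t+1}$ has law $\bar\pi_t$ given $\mathcal H_t$, $f$ and $S$. Hence $a_t=\mathbb Ee_{t,S}(\theta_{t+1})$. Covariance updates commute, so $(\kappa_t)^S=(\kappa^S)_t$. Applying Lemma 16 to each realisation, with $\tilde\kappa=\kappa^S$, gives
$$\sum_{t<T}a_t\le Ns^2\Lambda_T.\tag{7}$$

The variable $\phi(\theta_{t+1})\,\pi_f\{\phi\,\kappa_t(\cdot,\theta_{t+1})\}$ has mean $\overline W_t$. By (2) and Jensen's inequality,
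$$W_t-W_{t+1}\ge\overline W_t^{\,2}/s^2.\tag{8}$$

Assume that $W_T>0$, and call $t<T$ *good* if $\overline W_t\ge W_t/2$. At a good time, (8) gives $1/W_{t+1}\ge1/W_t+1/(4s^2)$. If at least $T/2$ times are good, then $W_T\le8s^2/T$.

At any other time, Lemma 17 gives $W_T\le W_t\le6Ba_t+8B\eta$. If more than $T/2$ times are of this kind, averaging over them and using (7) yields
$$W_T\le12BNs^2\Lambda_T/T+16B\eta.$$
This bound exceeds $8s^2/T$, so it holds in both cases. Part (i) follows from (4). ∎

*Proof of part (ii).* Put $m_t^2=\iint\kappa_t^2\,d\bar\pi_t\,d\bar\pi_t$. As in Li (2026), the variance update gives
$$\mathbb E\pi_f(\sigma_t^2)-\mathbb E\pi_f(\sigma_{t+1}^2)=\mathbb E\Delta_t(\theta_{t+1})\ge q\,\mathbb Em_t^2/s^2.$$
The left sides sum to at most $B$. Some $t<T$ therefore has $\mathbb Em_t\le\{Bs^2/(qT)\}^{1/2}$. The Cauchy–Schwarz inequality gives $\overline W_t\le\mathbb Em_t$, and Lemma 15 gives $a_t\le\sqrt N\,\mathbb Em_t$. By Lemma 17,
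$$W_T\le W_t\le4B\sqrt N\,\mathbb Em_t+4B\eta.$$
Now apply (4). ∎

### A.4 Proofs of Proposition 6 and Theorem 4

*Proof of Proposition 6.* Let $G'$ be an independent copy of $G$, included in the seed. With $\alpha=\pi/(2J)$, define
$$g_j=\mu_0+G'\cos(j\alpha)+G\sin(j\alpha),\qquad j=0,\dots,J,$$
and write $\pi_j=\pi_{g_j}$. Each $g_j$ has the prior law, and one value of $g_j$ costs one value of $f$. The path $g_0$ is known from the seed, and $g_J=f$.

Draw $X_0\sim\pi_0$ and then $X_j\sim M_{g_j}(X_{j-1},\cdot)$. Query and return $X_J$. This uses at most $nJ+1$ evaluations.

Put $b_j(\theta)=\mathrm{TV}\{M_{g_j}(\theta,\cdot),\pi_j\}$, so that $\mathbb E\pi_j(b_j)\le\delta$. Markov kernels contract TV, and TV is convex. Therefore
$$\mathbb E\,\mathrm{TV}\{\mathrm{Law}(X_J\mid f),\pi_f\}\le\mathbb E\,\mathrm{TV}\{\mathrm{Law}(X_J\mid G,G'),\pi_J\}\le\sum_{j=1}^J\mathbb E\pi_{j-1}(b_j).$$
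With $w=d\pi_{j-1}/d\pi_j$, we have $\pi_{j-1}(b_j)\le e\,\pi_j(b_j)+\pi_{j-1}(w>e)$. Since $e+1<4$, it remains to prove that $\mathbb E\pi_{j-1}(w>e)\le\delta$.

Let $U=g_{j-1}-\mu_0$. By rotation invariance,
$$Y:=g_j-g_{j-1}=U'\sin\alpha-(1-\cos\alpha)U,$$
where $U'$ is an independent copy of $U$. Moreover, $w(\theta)=\int e^{Y(\theta')-Y(\theta)}\pi_{j-1}(d\theta')$.

Set $m=1/(12\alpha^2B)$ and $\tau=m(1-\cos\alpha)$. The choice of $J$ gives $m\ge2\log(1/\delta)\ge2$, and $\tau\le m\alpha^2/2\le1$. Apply Jensen's inequality and integrate out $U'$, whose increments have variance at most $4B$. This gives
$$\mathbb E\pi_{j-1}(w^m)\le e^{2m^2\alpha^2B}\,\mathbb E\iint e^{\tau\{U(\theta)-U(\theta')\}}\pi_{j-1}(d\theta)\pi_{j-1}(d\theta').$$
With $\tau$ replaced by $1$, the double integral equals $\pi_\circ(e^{2U})/\pi_\circ(e^U)^2$. By (3), this has mean at most $e^{8B}$. Concavity of $x\mapsto x^\tau$ then bounds the expectation in the display by $e^{8B\tau}$. Hence
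$$\mathbb E\pi_{j-1}(w^m)\le\exp(2m^2\alpha^2B+4m\alpha^2B)\le\exp(6m^2\alpha^2B)=e^{m/2}.$$
Markov's inequality gives $\mathbb E\pi_{j-1}(w>e)\le e^{-m/2}\le\delta$. ∎

*Proof of Theorem 4.* Apply Proposition 7 with $N=nJ+1\le2nJ$ and $\eta=4J\delta$. ∎

### A.5 Proof of Corollary 8

In each case we construct a sampler and apply Proposition 7(i).

(a) Let $a^2=4B(4B+\log T)$ and $N=\lceil e^{2a}\log T\rceil$. Draw $N$ proposals from $\pi_\circ$, accepting each with probability $\min(1,e^{G(\theta)-a})$. Return the first accepted proposal, or the last proposal if none is accepted.

The law of an accepted point is within $\pi_f(G>a)$ of $\pi_f$ in TV. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E\pi_f(G>a)\le e^{4B-a^2/(4B)}=1/T.$$
By Jensen's inequality, the acceptance probability is at least $\exp\{-a-\pi_\circ(|G|)\}$, and $\mathbb E\exp\{\pi_\circ(|G|)^2/(4B)\}\le\sqrt2$. The acceptance probability is thus at least $e^{-2a}$ outside an event of probability at most $1/T$. Off that event, all proposals are rejected with probability at most $1/T$. Hence $\eta\le3/T$. Finally, $2a\le8B+4\sqrt{B\log T}$.

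(b) Run the chain from $\pi_\circ$ for $n=\lceil t_{\rm rel}(B+\log T)\rceil$ steps, using $n+1$ evaluations. We have
$$\mathbb E\|d\pi_\circ/d\pi_f\|^2_{L^2(\pi_f)}=\mathbb E\{\pi_\circ(e^G)\pi_\circ(e^{-G})\}\le e^{2B}.$$
Contraction in $L^2(\pi_f)$ gives $\eta\le\delta+e^{B-n/t_{\rm rel}}\le\delta+1/T$.

(c) We use the following result of Mangoubi and Vishnoi (2023). Consider a concave $D$-Lipschitz log-density on a polytope with $m$ facets, contained in a ball of radius $R$. From an initial law whose density relative to the target is at most $w$, their walk reaches TV error $\eta'$ using a number of evaluations polynomial in $m,d,DR$ and $\log(w/\eta')$. For the cube and the uniform initial law, $m=2d$, $R\le\sqrt d$ and $w\le e^{D\sqrt d}$. Take $\eta'=1/T$, so that $\eta\le\delta+1/T$. ∎

### A.6 Proofs of Theorems 11 and 12

**Lemma 18.** *Let $\lambda$ be uniform on the cube. If a continuous GP $f$ has variance and mean oscillation at most $bd$, then*
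$$\mathbb E\,\pi_f^{\otimes2}\{\|\theta-\theta'\|^2\le rd\}\le e^{-d}.$$

*Proof.* By (3), $\mathbb E\pi_f^{\otimes2}\le e^{8bd}\pi_\circ^{\otimes2}$. Also $\pi_\circ\le e^{bd}\lambda$. A ball of radius $\sqrt{rd}$ has volume at most $(2\pi er)^{d/2}\le e^{-9bd-d}$. Multiplying the three bounds proves the claim. ∎

*Proof of Theorem 11.* First let $\tilde\kappa$ be any deterministic continuous kernel satisfying the conditions of Lemma 16. Let $e_t$ be the diagonal of $\kappa_t-\tilde\kappa_t$. Since $\tilde\kappa_t\preceq\tilde\kappa$ and $\tilde\kappa_t\preceq\kappa_t$,
$$\|\phi\pi_f\|_{\kappa_t}^2\le\|\phi\pi_f\|_{\tilde\kappa}^2+\pi_f(e_t).$$
The function $e_t$ is $\mathcal H_t$-measurable, so $\mathbb E\pi_f(e_t)=\mathbb Ee_t(\theta_{t+1})$ under EP sampling. Averaging over $t<T$ and using Lemma 16 gives
$$W_T(\phi)\le Ns^2\Lambda_T/T+\mathbb E\iint|\tilde\kappa|\,d\pi_f\,d\pi_f.\tag{9}$$

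We now choose $\tilde\kappa$. Put $u_0=L/r$ and $p=\lceil e^2u_0\rceil$, so that $L\le p\le9L/r$. Split $\kappa=\kappa_{\le}+\kappa_{>}$ according to whether $u\le u_0$. Lemma 18 gives
$$\mathbb E\iint\kappa_>\,d\pi_f\,d\pi_f\le B(e^{-L}+e^{-d})\le2Be^{-L}.$$

Define the measure $\mathsf M=B\int_{[0,u_0]}\mathcal N(0,2uI/d)\,\rho(du)$ and the features $x_\theta(\omega)=\cos\langle\omega,\theta\rangle+\sin\langle\omega,\theta\rangle$. By symmetry, $\kappa_\le(\theta,\theta')=\langle x_\theta,x_{\theta'}\rangle_{L^2(\mathsf M)}$. Let $\Pi$ be the orthogonal projection onto polynomials in $\omega$ of degree less than $p$. Its rank is at most $d^p$.

Given $u\le u_0$, the variable $\langle\omega,\theta\rangle$ is centred Gaussian with variance at most $u_0/2$. Taylor's theorem and $(2p-1)!!\le2^pp!$ yield
$$\|(I-\Pi)x_\theta\|^2\le\frac{2B(u_0/2)^p(2p-1)!!}{(p!)^2}\le\frac{2Bu_0^p}{p!}\le2Be^{-p}\le2Be^{-L}.$$
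Take $\tilde\kappa(\theta,\theta')=\kappa_>(\theta,\theta')+\langle(I-\Pi)x_\theta,(I-\Pi)x_{\theta'}\rangle$. Then $\kappa-\tilde\kappa$ is positive semidefinite with rank at most $d^p$, and the last term of (9) is at most $4Be^{-L}$. The theorem follows from (4). ∎

*Proof of Theorem 12.* Here $C$ denotes absolute constants. Let
$$k(\theta,\theta')=32\int e^{-u\|\theta-\theta'\|^2/d}\,\rho(du\mid u\ge L).$$
By hypothesis, $k\preceq\kappa$. We may therefore write $f=f_1+f_2$, with independent $f_1\sim\mathcal{GP}(\mu_0,\kappa-k)$ and $f_2\sim\mathcal{GP}(0,k)$. Both have continuous versions, because their covariances are dominated by $\kappa$ (Bogachev, 1998, Section 3.3).

Put $\chi=\iint k\,d\pi_{f_1}d\pi_{f_1}$ and $\zeta=e^{-rL}$. Lemma 18, applied to $f_1$, gives $\mathbb E\chi\le64\zeta$.

Apply Lemma 15 conditionally on $f_1$. As in (3), the conditional expected posterior is at most $e^{64}\pi_{f_1}$. Since $0\le k\le32$, the lemma gives $\mathbb E\,\mathrm{KL}(\pi_g\|\pi_h)\le C(T\zeta)^{1/2}$. By Pinsker's inequality,
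$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_f)=\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_h)\ge\mathbb E\,\mathrm{TV}(\widehat\pi,\pi_g)-C(T\zeta)^{1/4}.\tag{10}$$

Here $g=f_1+g_2$, where $g_2\sim\mathcal{GP}(0,k)$ is independent of $(f_1,\widehat\pi)$. Let $A=\{\theta:g_2(\theta)\le16\}$. A Gaussian tail bound gives $\mathbb E\widehat\pi(A)\ge1-e^{-4}$. On the other hand,
$$\pi_g(A)=\pi_{f_1}(e^{g_2-16}\mathbf 1_A)/Y,\qquad Y=\pi_{f_1}(e^{g_2-16}).$$
The numerator has mean $\Pr\{\mathcal N(32,32)\le16\}\le e^{-4}$. For the denominator,
$$\mathbb E(Y-1)^2=\mathbb E\iint(e^k-1)\,d\pi_{f_1}d\pi_{f_1}\le e^{32}\,\mathbb E\chi\le C\zeta.$$
Splitting on $\{Y\ge1/2\}$ gives $\mathbb E\pi_g(A)\le2e^{-4}+C\zeta$.

The right side of (10) is therefore at least $1-3e^{-4}-C\zeta-C(T\zeta)^{1/4}$. This exceeds $0.9$ when $T\ge1$ and $T\zeta$ is below a small absolute constant. ∎

### A.7 Proofs for the Examples

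*Proof of Corollary 13.* The Matérn correlation at distance $x$, with length-scale $\ell$, equals $\mathbb E\exp\{-\nu x^2/(2\ell^2\Gamma)\}$, where $\Gamma\sim\mathrm{Gamma}(\nu,1)$. Assumption 10 thus holds with $B=d$, $b=\max(1,a/4)$, and $\rho$ the law of $u=8\nu/\Gamma$.

For $L\ge1$, we have $\rho([L,\infty))\ge c_\nu L^{-\nu}$. Theorem 12 with $L=(c_\nu d/32)^{1/\nu}$ proves (i). Theorem 11 with $L=\log(32d/\epsilon^2)$ proves (ii).

For (iii), the condition $\nu>3$ gives $\mathbb Eu^3<\infty$ and twice continuously differentiable paths. For unit vectors $v$, let $Q(\theta,v)=v^\top\nabla^2G(\theta)v$. In the spectral representation, $\omega\mid u\sim\mathcal N(0,2uI/d)$, and
$$\operatorname{Var}Q(\theta,v)=d\,\mathbb E\langle\omega,v\rangle^4\le C_\nu/d,$$
$$\operatorname{Var}\{Q(\theta,v)-Q(\theta',v)\}\le d\,\mathbb E\langle\omega,v\rangle^4\langle\omega,\theta-\theta'\rangle^2\le C_\nu\|\theta-\theta'\|^2/d^2,$$
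$$\operatorname{Var}\{Q(\theta,v)-Q(\theta,v')\}=d\,\mathbb E\langle\omega,v-v'\rangle^2\langle\omega,v+v'\rangle^2\le C_\nu\|v-v'\|^2/d.$$
Compare $Q$ with a multiple of $\langle z,\theta\rangle/d+\langle z',v\rangle/\sqrt d$, where $z,z'$ are independent standard normal vectors. The Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor, 2007) give $\sup|Q|\le C'_\nu$ with probability at least $1-2e^{-d}$.

The coordinates of $\nabla G(0)$ are independent with variance $2\mathbb Eu$. Hence $\|\nabla G(0)\|=O(\sqrt d)$ with probability at least $1-e^{-d}$. If $2a\ge C'_\nu$, then $f$ is concave and $O(\sqrt d)$-Lipschitz with probability at least $1-3e^{-d}$. Corollary 8(c) completes the proof. ∎

*Proof of Proposition 14.* (i) Let $\lambda$ be uniform on $n$ points, and let the values of $f$ be independent $\mathcal N(0,B)$ variables with $B=8\log n$. Reading all $n$ values gives an exact posterior draw, so the model is $(n,0)$-mixing. Integration by parts gives
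$$B\Big\{1-\mathbb E\sum_i\pi_f(i)^2\Big\}=\mathbb E\pi_f(f)\le\mathbb E\max f\le\sqrt{2B\log n}=B/2.$$
The average of $\operatorname{Var}\pi_f(\phi)$ over $\phi\in\{\pm1\}^n$ is $\mathbb E\sum_i\pi_f(i)^2-1/n\ge1/4$. Fix $\phi$ with variance at least $1/4$.

Apply Lemma 15 to the design. Here $\bar\pi(e_S)\le BT/n\le1/32$, so Pinsker's inequality gives $\mathbb E\{\pi_g(\phi)-\pi_h(\phi)\}^2\le1/16$. Any estimator is independent of $g$, and so has root mean squared distance at least $1/2$ from $\pi_g(\phi)$. Its distance from $\pi_h(\phi)$, and hence from $\pi_f(\phi)$, is at least $1/4$.

(ii) Give the point $0$ prior mass $1/2$, and spread the rest uniformly over $1,\dots,K$. Let $f(0)=0$, and let the other values be independent standard normals. Then $\pi_f(\{0\})\to1/(1+e^{1/2})$ in probability.

At most $T$ of the values $\mu_T(i)$ are nonzero, and $\mathbb Ee^{2\mu_T(i)}\le e^2$ by Jensen's inequality. The Cauchy–Schwarz inequality gives
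$$\mathbb E\Big|K^{-1}\sum_{i=1}^K(e^{\mu_T(i)}-1)\Big|=O(\sqrt{T/K}).$$
Hence $\pi_{\mu_T}(\{0\})\to1/2$ in probability.

(iii) Let $K$ be large and even, and let $\lambda$ be uniform. Let $f$ equal $2\log K$ at one uniformly chosen point and $0$ elsewhere. Each value has variance at most $4(\log K)^2/K\le1$. The chosen point has posterior mass at least $1-1/K$, so the chain that never moves satisfies (1) with $\delta=2/K$.

A procedure making $o(K)$ exact evaluations misses that point with probability tending to one. On this event, the point is conditionally uniform among those not evaluated. For the function $\phi$ equal to $1$ on half of the points and $-1$ on the rest, the mean squared error of any estimator is therefore at least $1-o(1)$. ∎
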